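# One Unlabelled Point Helps: Anticausal Semi-Supervised Learning for Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Janzing and Schölkopf (2015) showed that knowing $P_X$ helps to interpolate an increasing function $Y=f(X)$ when $Y$ is the cause, but not when $X$ is. Their theorem compares one family of methods, tuned with knowledge of $f$, to linear interpolation, and it concerns the loss summed over infinitely many steps. We prove the asymmetry for the best semi-supervised method against the best supervised method, at every sample size. We assume that the distribution of the cause and the mechanism are drawn independently, from arbitrary priors. In the anticausal direction, a single unlabelled point then strictly reduces the expected surprise, unless the supervised prediction is already exact. Finitely many points reduce the squared error, and we give an asymptotically attained lower bound for the gain from knowing $P_X$. For additive noise models with unknown function and unknown noise law, unlabelled effects help at all large sample sizes unless their distribution is known in advance or is Gaussian. Both exceptions occur. Under the original uncorrelatedness postulate, we remove the need to know $f$ and show that this postulate alone cannot support a comparison of optimal methods.

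**Keywords:** semi-supervised learning, anticausal learning, independence of cause and mechanism, Bayes risk, additive noise

## 1. Introduction

A semi-supervised learning (SSL) method predicts $Y$ from $X$ using both labelled pairs and further, unlabelled values of $X$ (Chapelle et al., 2006). The latter can only be useful through what they reveal about $P_X$. Schölkopf et al. (2012) connected this observation to the postulate that nature chooses $P_{\text{cause}}$ and $P_{\text{effect}|\text{cause}}$ independently. They argued that SSL must fail when $X$ is the cause, and that it may succeed when $X$ is the effect.

Janzing and Schölkopf (2015) proved a version of this claim for increasing bijections of $[0,1]$. They expressed independence as a vanishing covariance and deformed linear interpolation by an amount $s$ in a direction given by $P_X$. Their main theorem says that some $s>0$ lowers the total loss in the anticausal direction, and that none does in the causal direction. It leaves open whether a better supervised method would remove the advantage. It also gives no statement for a fixed number of labels, for finitely many unlabelled points, or for noisy relations.

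Questions about the best method have a precise meaning in the fully Bayesian scenario, which those authors mention in a footnote but do not analyze. There the negative half of the claim is known: unlabelled data are useless if $P_X$ and $P_{Y|X}$ are independent under the prior (Seeger, 2006). The positive half is false in general. Dirichlet priors on contingency tables and normal-Wishart priors factorize in both directions (Geiger and Heckerman, 1997, 1998), so that SSL fails in both. Dhir et al. (2024) identify this two-way factorization as the obstacle to Bayesian causal discovery.

The positive results we know of concern particular models. Janzing et al. (2015) discuss a uniform prior on monotone functions on a grid. Wu et al. (2022) derive asymptotic excess risks for parametric families. Kobialka et al. (2026) show that certain priors built from structural causal models do not factorize, and they observe gains from unlabelled data in experiments.

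Our aim is a positive result that holds for all priors. We consider the following **prediction problem**: *A distribution of the cause and a mechanism are drawn independently. We observe $n$ labelled pairs, $m$ unlabelled inputs and a test input $X$. Does the optimal prediction of its label $Y$ improve on the optimal prediction for $m=0$?*

In the anticausal direction we obtain three answers.

1. For increasing bijections the answer is yes for every prior and every $n$, unless the supervised error is already zero. For the surprise, $m=1$ suffices. For the squared error some finite $m$ suffices, also for gradient maps in any dimension (Theorem 1).
2. If the densities are bounded above and below, knowing $P_X$ lowers the optimal squared error $R$ by at least a constant times $n^2R^2$ (Theorem 2).
3. For additive noise models, with no monotonicity and with unknown noise law, the surprise decreases for all large $n$, unless $P_X$ is known beforehand or is almost surely Gaussian (Theorem 3).

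These theorems concern the loss averaged over the prior. Their independence assumption neither implies nor follows from the covariance postulate. Section 2 sharpens the earlier theorem under its own postulate, shows why a different assumption is needed to go further, and introduces ours. Section 3 defines the supervised baseline, and Section 4 contains the main results.

## 2. Asymmetries Between Cause and Effect

We write $C$ for the cause and $E$ for the effect. In the **monotone model**, $C$ has a strictly positive density $p_C$ on $[0,1]$, and $E=g(C)$ for an increasing diffeomorphism $g$ of $[0,1]$. In the anticausal direction we have $X=E$, $Y=C$ and $Y=f(X)$ with $f:=g^{-1}$.

### 2.1 Uncorrelatedness Between Density and Slope

The postulate of Daniušis et al. (2010) reads

$$\int_0^1 (p_C(c)-1)\log g'(c)\,dc=0. \tag{1}$$

Let $w_s:=sp_X+1-s$, and let $D$ denote relative entropy. The normalized asymptotic total surprise of the method of Janzing and Schölkopf (2015) is $D(w_s\|f')$, where $s=0$ is their baseline. Their Theorem 4 shows that a beneficial $s$ exists, and they propose a heuristic for finding it. In fact one labelled pair, observed beforehand, provides such an $s$.

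**Proposition 1 (explicit deformation)** *Assume (1), $X=E$ and $v:=\int(p_X-1)^2<\infty$. Given a point $(x,y)$ on the graph of $f$ with $y\ne x$, set*

$$J_0:=(y-x)\log\frac{y(1-x)}{x(1-y)},\qquad s:=\min\Big\{1,\frac{J_0}{2v}\Big\}.$$

*Then $D(w_0\|f')-D(w_s\|f')\ge sJ_0/2>0$.*

**Proof** As in Daniušis et al. (2010), substituting $c=f(x)$ turns (1) into

$$\int(p_X-1)\log f'=\int(f'-1)\log f'=:J.$$

This is the symmetrized relative entropy between $f'$ and the uniform density. Coarse-graining to $[0,x]$ and $(x,1]$ gives $J\ge J_0>0$, and in particular $v>0$. The difference of the losses equals $sJ-\int w_s\log w_s$. Since $\log w_s\le w_s-1$, it is at least $sJ_0-s^2v\ge sJ_0/2$. ■

When all methods are admitted, however, (1) is compatible with the opposite asymmetry.

**Proposition 2 (uncorrelatedness allows a reversal)** *There are two pairs $(p_C,g)$ with $g\neq\mathrm{id}$ that satisfy (1), and also its analogue with $g'$ in place of $\log g'$, with the following property. If one pair is chosen by a fair coin, then knowing $P_E$ is useless for predicting $C$. Knowing $P_C$ reduces the optimal error in predicting $E$ from a positive value to zero, for every number of labels.*

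**Proof** Take nonzero smooth functions $h_1,h_2$ with integral zero and $|h_i|<1$, compactly supported in $(0,\frac12)$ and $(\frac12,1)$, respectively. Define pair $i$ by $f'=1+h_i$ and $p_C=1+h_{3-i}$. On one half of the interval $g$ is the identity, and on the other $p_C=1$. Hence both covariances vanish.

Both pairs have $p_E=1+h_1+h_2$, whereas $p_C$ identifies the pair. With positive probability, all labelled points lie near $0$, where the pairs agree, and the test point lies where the two functions differ. On this event a supervised method cannot determine the label. ■

### 2.2 Stochastic Independence

From now on $P_C$ and the mechanism $M:=P_{E|C}$ are random, and the data are i.i.d. given $(P_C,M)$. All random objects take values in standard Borel spaces, and random densities are jointly measurable. Expectations $\mathbf E$ include the prior.

**Independence Assumption (independent draws)** *$P_C$ and $M$ are stochastically independent.*

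This is the usual Bayesian form of the postulate (Guo et al., 2023; Dhir et al., 2024), and we assume it throughout. If $\mathbf E p_C\equiv1$ in the monotone model, it implies that (1) holds in expectation. The assumption is preserved when labels are observed.

**Lemma 1 (labels preserve independence)** *Let $D_n:=(C_i,E_i)_{i\le n}$. Given $C_1,\dots,C_n$, the distribution $P_C$ is independent of $(M,E_1,\dots,E_n)$. In particular, $P_C$ and $M$ are independent given $D_n$.*

**Proof** Given $(P_C,C_1,\dots,C_n)$, the mechanism still has its prior law, and each $E_i$ is drawn from $M(\cdot|C_i)$. This description does not involve $P_C$. The second claim follows by conditioning further on the $E_i$. ■

### 2.3 Relations With Additive Noise

**Definition 1 (additive noise model)** *The cause has a continuous, strictly positive density on a fixed connected open set $\mathcal C\subseteq\mathbb R^d$, and*

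$$E=g(C)+N.$$

*Here $g:\mathcal C\to\mathbb R$ is nonconstant and continuously differentiable. The noise $N$ is independent of $C$ and has a bounded, strictly positive, twice continuously differentiable density $\nu$.*

Both $g$ and $\nu$ may be random, with any joint law. The asymmetry in this model is the following statement, proved in Appendices A–C.

**Lemma 2 (two-way independence forces a Gaussian effect)** *In the additive noise model, suppose that $P_E$ and $P_{C|E}$ are also independent. Then $P_E$ is almost surely equal to one fixed distribution, or $P_E$ is almost surely Gaussian.*

## 3. The Optimal Supervised Baseline

Let $(X,Y)$ be a test pair, in either orientation. Let $U_m$ consist of $m$ further inputs, and put $U_\infty:=P_X$.

**Definition 2 (optimal error and saved surprise)** *For $0\le n<\infty$ and $0\le m\le\infty$, set*

$$R_{n,m}:=\mathbf E\big\|Y-\mathbf E[Y\mid D_n,X,U_m]\big\|^2,\qquad I_{n,m}:=I(Y;U_m\mid D_n,X).$$

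No supervised method has mean squared error below $R_{n,0}$, even if it knows the prior. The conditional mutual information $I_{n,m}$ is the expected logarithm of the likelihood ratio between the optimal semi-supervised and supervised predictive distributions. It is thus the expected surprise saved by $U_m$.

We have $I_{n,m}>0$ exactly when these two predictive distributions differ with positive probability. In that case SSL is also strictly better under every bounded, strictly proper scoring rule.

**Lemma 3 (reduction to the case without labels)** *The quantities $R_{n,m}$ and $I_{n,m}$ are the averages over $D_n$ of $R_{0,m}$ and $I_{0,m}$, computed with the posterior as the prior. Almost surely, this posterior satisfies the Independence Assumption.*

**Proof** Given $(P_C,M)$, the remaining data are independent of $D_n$. This gives the first claim, and Lemma 1 gives the second. ■

We also record the known negative result (Seeger, 2006).

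**Lemma 4 (unlabelled causes are useless)** *If $X=C$, then $Y$ is independent of $U_m$ given $(D_n,X)$. Thus $U_m$ does not lower the optimal risk for any loss function.*

**Proof** Lemma 1, applied to $n+1$ pairs, shows that $Y$ is independent of $P_C$ given $(D_n,X)$. The sample $U_m$ is generated from $P_C$ with independent randomness. ■

## 4. Semi-Supervised Prediction

If $R_{n,0}=0$, there is nothing left to improve. Our main result says that in the monotone model this is the only way for anticausal SSL to fail.

**Theorem 1 (the asymmetry holds for every prior and sample size)** *Consider the monotone model with arbitrary independent priors for $p_C$ and $g$, and let $n\ge0$.*

*(a) If $X=C$, then $I_{n,m}=0$ and $R_{n,m}=R_{n,0}$ for all $m\le\infty$.*

*(b) If $X=E$ and $R_{n,0}>0$, then $I_{n,1}>0$.*

*(c) If $X=E$ and $R_{n,0}>0$, then $R_{n,m}<R_{n,0}$ for $m=\infty$ and for all sufficiently large finite $m$.*

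*Parts (a) and (c) remain true if $[0,1]$ is replaced by a bounded open convex subset of $\mathbb R^d$, and $f$ is a diffeomorphism of this set that is the gradient of a convex function.*

Part (a) is Lemma 4. By Lemma 3, it suffices to prove (b) and (c) for $n=0$, which we do in the next two subsections.

Bijectivity alone would not be enough. Suppose that $g(c)$ equals $c$ or $1-c$ according to a fair coin, and that $p_C$ is always symmetric about $\frac12$. Then $R_{0,0}>0$ but $I_{0,\infty}=0$.

### 4.1 SSL Using a Single Unlabelled Point

An unlabelled effect reveals whether its hidden cause lies below or above the test label. We show that this comparison cannot be uninformative. The proof uses the functions that can be computed from either of two random variables, known as their common part (Gács and Körner, 1973).

**Proof of Theorem 1(b)** Let $(C_1,E_1)$ be the test pair, and let $E_2$ be the unlabelled point, with hidden cause $C_2$. The two pairs are exchangeable. Both $(C_1,C_2)$ and $(E_1,E_2)$ have strictly positive densities on the unit square. Suppose that $I_{0,1}=0$, that is,

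$$C_1\perp E_2\mid E_1. \tag{2}$$

We show that $C_1$ is almost surely a function of $E_1$, which means $R_{0,0}=0$. Since $(C_1,C_2)$ is independent of $g$, we also have

$$E_1\perp C_2\mid C_1. \tag{3}$$

*Step 1: two operators that preserve monotonicity.* Between the $L^2$ spaces of the laws of $E_1$ and $C_1$, consider the adjoint contractions

$$(Th)(c):=\mathbf E[h(E_1)\mid C_1=c]=\mathbf E\,h(g(c)),\qquad (T^*h)(e):=\mathbf E[h(C_1)\mid E_1=e].$$

The first maps bounded nondecreasing functions to nondecreasing functions. To see that the second does too, note that (2) and exchangeability give

$$(T^*h)(E_2)-(T^*h)(E_1)=\mathbf E[h(C_2)-h(C_1)\mid E_1,E_2].$$

For nondecreasing $h$, the right side is nonnegative on $\{E_1<E_2\}$. Hence $(T^*h)(e)\le(T^*h)(e')$ for almost all $e<e'$, so $T^*h$ has a nondecreasing version.

*Step 2: the common part.* Call $h$ *shared* if $h(C_1)$ is almost surely a function of $E_1$. This is equivalent to $\|T^*h\|=\|h\|$, and hence to $TT^*h=h$.

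The operator $TT^*$ is a positive self-adjoint contraction. By the spectral theorem, its powers converge strongly to the orthogonal projection $\Pi$ onto the shared functions. By Step 1, the function $\alpha:=\Pi\,\mathrm{id}$ is an $L^2$ limit of nondecreasing functions with values in $[0,1]$. We may therefore take it to be nondecreasing.

*Step 3: $\alpha$ is strictly increasing.* Otherwise some level set $B=\{\alpha=a\}$ is an interval of positive length. Define

$$S:=\operatorname{sign}(C_1-C_2)\,1_B(C_1)\,1_B(C_2).$$

The indicator $1_B$ is shared, and $g$ preserves order. Therefore $S$ is also almost surely a function of $(E_1,E_2)$. Now (3) and (2) yield

$$\mathbf E[S\mid C_1]=\mathbf E[S\mid C_1,E_1]=\mathbf E[S\mid E_1].$$

Thus $c\mapsto\mathbf E[S\mid C_1=c]$ is shared, and so it is orthogonal to $\mathrm{id}-\alpha$. Since $S$ changes sign when the pairs are exchanged,

$$\mathbf E[C_1S]=\mathbf E[\alpha(C_1)S]=a\,\mathbf ES=0.$$

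But exchangeability also gives

$$\mathbf E[C_1S]=\tfrac12\,\mathbf E\big[\,|C_1-C_2|\,1_B(C_1)1_B(C_2)\big]>0,$$

a contradiction. Hence $\alpha$ is injective. As $\alpha(C_1)$ is a function of $E_1$, so is $C_1$. ■

### 4.2 SSL Using the Distribution of the Effect

A change in the predictive distribution need not change its mean, so the squared error requires a separate argument. Ours uses the convex duality behind optimal transport (Brenier, 1991).

**Proof of Theorem 1(c)** Write $f=\nabla\varphi$ with $\varphi$ convex and $\varphi(x_0)=0$ at a fixed point $x_0$. This includes the monotone model on $(0,1)$. Let $\hat f:=\mathbf E[f\mid P_X]$, which is continuous by bounded convergence. Since $X$ is independent of $f$ given $P_X$, we have $\mathbf E[Y\mid X,P_X]=\hat f(X)$.

Suppose that $R_{0,\infty}=R_{0,0}$. Then $\hat f(X)=\mathbf E[Y\mid X]$ almost surely. As $p_X>0$, the function $\hat f$ is almost surely equal to a fixed function. Integrating along segments from $x_0$ gives $\mathbf E[\varphi\mid P_X]=\mathbf E\varphi$. For a copy $\tilde\varphi$ of $\varphi$, independent of everything else, it follows that

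$$\mathbf E\,\tilde\varphi(X)=\mathbf E\,\varphi(X).$$

Let $\varphi^*(y):=\sup_x\{\langle x,y\rangle-\varphi(x)\}$, with the supremum taken over the domain. Both $\varphi$ and $\varphi^*$ are uniformly bounded there. The cause $Y$ is independent of $\varphi$, so

$$\mathbf E\,\tilde\varphi^*(Y)=\mathbf E\,\varphi^*(Y).$$

Adding these equations and using $\varphi(X)+\varphi^*(Y)=\langle X,Y\rangle$, we obtain

$$\mathbf E\big[\tilde\varphi(X)+\tilde\varphi^*(Y)-\langle X,Y\rangle\big]=0.$$

The integrand is nonnegative and vanishes only if $Y=\nabla\tilde\varphi(X)$. Fixing a typical value of $\tilde\varphi$ shows that $Y$ is almost surely a function of $X$. Hence $R_{0,0}=0$.

This proves the claim for $m=\infty$. An infinite unlabelled sample determines $P_X$, so the claim for large $m$ follows from martingale convergence. ■

In the monotone model we can bound the gain. Let $F$ be the distribution function of $P_X$. Let $F_n$ interpolate $F$ linearly between $0$, $1$ and the $n$ labelled inputs, and set

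$$B_n:=\mathbf E\,(F(X)-F_n(X))^2.$$

The difference $F-F_n$ is the correction used in the additive method of Janzing and Schölkopf (2015). It turns out to be correlated with the error of the optimal interpolation as well.

**Theorem 2 (size of the gain)** *In the monotone model with $X=E$, suppose that $p_C\ge1/\kappa$ and $1/\kappa\le p_E\le\kappa$ almost surely. For every $n$ with $R_{n,0}>0$,*

$$R_{n,0}-R_{n,\infty}\ \ge\ \frac{R_{n,0}^2}{\kappa^6B_n}\ \ge\ \frac{(n+2)(n+3)}{6\kappa^6}\,R_{n,0}^2. \tag{4}$$

**Proof** Let $G$ be the distribution function of $P_C$, so that $F=G\circ f$. Fix $x$ and condition on $D_n$. Then $F_n(x)$ is a fixed convex combination of the values of $G$ at two known points. By Lemma 1, it is independent of $f$.

The function $\bar G:=\mathbf E[G\mid D_n]$ has slope at least $1/\kappa$. Using Lemma 1 again,

$$\operatorname{Cov}\big[f(x),F(x)-F_n(x)\mid D_n\big]=\operatorname{Cov}\big[f(x),\bar G(f(x))\mid D_n\big]\ge\kappa^{-1}\operatorname{Var}(f(x)\mid D_n).$$

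The inequality follows from $\operatorname{Cov}[Z,\bar G(Z)]=\frac12\mathbf E(Z-Z')(\bar G(Z)-\bar G(Z'))$, where $Z'$ is an independent copy of $Z$.

Since $F-F_n$ is determined by $(D_n,P_X)$, we may replace $f$ on the left by $\hat f:=\mathbf E[f\mid D_n,P_X]$. Integrating and applying the Cauchy–Schwarz inequality gives

$$\kappa^{-2}\Big(\mathbf E\!\int\operatorname{Var}(f(x)\mid D_n)\,dx\Big)^2\le\mathbf E\!\int\operatorname{Var}(\hat f(x)\mid D_n)\,dx\;\cdot\;\mathbf E\!\int(F-F_n)^2dx. \tag{5}$$

We bound the three expectations. The last is at most $\kappa B_n$. Next, $\mathbf E[f\mid D_n]$ is a supervised predictor, so

$$R_{n,0}\le\kappa\,\mathbf E\!\int\operatorname{Var}(f(x)\mid D_n)\,dx.$$

Finally, with $f_0(x):=\mathbf E[Y\mid D_n,X=x]$, orthogonality of conditional expectations gives

$$R_{n,0}-R_{n,\infty}=\mathbf E\!\int(\hat f-f_0)^2p_X\,dx\ge\kappa^{-1}\,\mathbf E\!\int\operatorname{Var}(\hat f(x)\mid D_n)\,dx.$$

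Inserting these bounds into (5) proves $B_n>0$ and the first inequality in (4).

For the second, $|F(X)-F_n(X)|$ is at most the $P_X$-probability of the gap containing $X$. These probabilities are the spacings $\Delta_0,\dots,\Delta_n$ of $n$ uniform points. Hence $B_n\le\sum_i\mathbf E\Delta_i^3=6/((n+2)(n+3))$. ■

**Remark 1** The first inequality in (4) is asymptotically attained for $n=0$. The maps $\Phi_t(x):=xe^t/(1-x+xe^t)$ satisfy $\Phi_s\circ\Phi_t=\Phi_{s+t}$ and $\Phi_t(x)=x+tx(1-x)+O(t^2)$. Let $A$ and $A'$ be independent sums of $j$ and $j'$ fair signs. Take $f=\Phi_{\varepsilon A}$ and $G=\Phi_{\varepsilon A'}$, so that $P_X$ reveals exactly $A+A'$. As $\varepsilon\to0$, we have $\kappa\to1$ and

$$R_{0,0}\sim\frac{\varepsilon^2j}{30},\qquad B_0\sim\frac{\varepsilon^2(j+j')}{30},\qquad R_{0,0}-R_{0,\infty}\sim\frac{\varepsilon^2j^2}{30(j+j')}.$$

### 4.3 SSL in the Presence of Noise

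With noise, the order of the effects no longer determines the order of the causes. We use Lemma 2 instead.

**Theorem 3 (anticausal SSL for additive noise)** *Consider the additive noise model with $X=E$ and arbitrary independent priors for $p_C$ and $(g,\nu)$. Suppose that $P_E$ is not almost surely equal to one fixed distribution, and is not almost surely Gaussian. Then $I_{n,\infty}>0$ for all but finitely many $n$, and $I_{n,1}>0$ for infinitely many $n$.*

By Cramér's decomposition theorem, a sum of two independent variables is Gaussian only if both summands are. The second hypothesis is therefore automatic if $g$ is bounded or the noise is non-Gaussian.

The first hypothesis is clearly necessary, and the second cannot be dropped. To see this, let $\mu$ and $a$ be independent standard normal parameters. Let $C\sim\mathcal N(\mu,1)$ and $E=C+a+N$ with standard normal $N$. Then

$$P_E=\mathcal N(\mu+a,2),\qquad P_{C|E=e}=\mathcal N\big(\tfrac12(e+\mu-a),\tfrac12\big).$$

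These are independent, so Lemma 4 applies in both directions.

Exceptional values of $n$ also occur. Take $C$ uniform on $(0,1)$, standard normal noise, and $g(c)=A\cos(2\pi c+\theta)$, with a uniform phase $\theta$ and an independent random amplitude $A\in\{1,2\}$. Both hypotheses hold. Yet $C$ is independent of $(E,P_E)$, so $I_{0,\infty}=0$.

The link between Lemma 2 and prediction is the fact that a positive density is determined by its full conditionals (Brook, 1964).

**Lemma 5 (from one label to all labels)** *Let $\mathbf c:=(C_1,\dots,C_{n+1})$ and $\mathbf e:=(E_1,\dots,E_{n+1})$, where the last pair is the test pair. In the additive noise model with $X=E$, we have $I_{n,m}=0$ if and only if $\mathbf c\perp U_m\mid\mathbf e$.*

**Proof** The 'if' part follows by conditioning on $C_1,\dots,C_n$. For the converse, let $\rho_u(\mathbf c,\mathbf e)>0$ be the density of the pairs given $U_m=u$. If $I_{n,m}=0$, then $\rho_u/\int\rho_u\,dc_{n+1}$ does not depend on $u$, up to null sets. By exchangeability, the same holds with any $c_i$ in place of $c_{n+1}$.

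For almost all $(u,u',\mathbf e)$ and each $i$, the ratio $\rho_u/\rho_{u'}$ therefore agrees almost everywhere with a function not involving $c_i$. Hence it is almost everywhere constant in $\mathbf c$, which is the claim. ■

**Proof of Theorem 3** Let $\ell(c|e)$ be the density of $P_{C|E}$. Given $P_E$, the effects are independent of $\ell$. The density of $\mathbf c$ given $(\mathbf e,P_E)$ is therefore

$$\mathbf E\Big[\prod_{i=1}^{n+1}\ell(c_i|e_i)\,\Big|\,P_E\Big]. \tag{6}$$

Suppose that $I_{n,\infty}=0$ for infinitely many $n$. By Lemma 5, (6) does not depend on $P_E$ for these $n$. Integrating out coordinates extends this to all $n$.

For continuous, compactly supported $h$, the random variable $L_h:=\iint h(c,e)\ell(c|e)\,dc\,de$ is bounded. By (6), all mixed moments of such variables are unchanged by conditioning on $P_E$. Hence they are jointly independent of $P_E$. Countably many of them determine $\ell$, so $\ell$ is independent of $P_E$. This contradicts Lemma 2.

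Now suppose that $I_{n,1}=0$ for all $n\ge n_1$. By Lemma 5,

$$(C_1,\dots,C_{n+1})\perp E_{j+1}\mid E_1,\dots,E_j\qquad\text{whenever } j>n\ge n_1.$$

Combining these relations over $j$ shows that $\mathbf c$ is independent of $(E_j)_{j>n+1}$ given $\mathbf e$. That sequence determines $P_E$. Thus $I_{n,\infty}=0$ for all $n\ge n_1$, which we have just excluded. ■

## 5. Conclusions

For increasing deterministic relations, independence of cause and mechanism forces unlabelled effects to be useful whenever any prediction error remains. This holds for every prior and every number of labels, and against every supervised competitor. With additive noise, the benefit persists at all large sample sizes unless the distribution of the effect is known or Gaussian.

Some questions remain open. We have not decided whether one unlabelled point always reduces the squared error. Our quantitative bound requires $P_X$ itself and bounds on the densities, and we have no such bound for noisy relations. Finally, the optimal methods depend on the prior, and we have not studied how much of the gain survives when the prior is misspecified.

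## Appendix A. Mechanisms With a Common Odds Ratio

Write $k(e|c):=\nu(e-g(c))$ for the mechanism and $\ell(c|e):=p_C(c)k(e|c)/p_E(e)$. The functions $k$, $p_E$ and $\ell$ are positive and continuous. For a positive function $h$ on $\mathbb R$, put $[h]:=\log h-\log h(0)$. Fix $c_0\in\mathcal C$ and define the odds ratio

$$\Omega(c,e):=\frac{k(e|c)\,k(0|c_0)}{k(0|c)\,k(e|c_0)}=\frac{\ell(c|e)\,\ell(c_0|0)}{\ell(c|0)\,\ell(c_0|e)}. \tag{7}$$

Two mechanisms have the same odds ratio exactly when, for some positive function $r$,

$$\tilde k(e|c)=k(e|c)\frac{r(e)}{\bar r(c)},\qquad \bar r(c):=\int k(e|c)r(e)\,de. \tag{8}$$

We classify such mechanisms by taking a mixed derivative, a device from identifiability proofs for additive noise (Hoyer et al., 2009; Zhang and Hyvärinen, 2009).

**Lemma 6 (three families)** *Let $\mathcal K$ be the class of all additive noise mechanisms that share a given odds ratio. There is a nonconstant continuous function $w$ on $\mathcal C$ such that one of the following descriptions applies to all members of $\mathcal K$.*

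- *(T) $k(e|c)=\nu_s(e-w(c))$, where $\nu_s(z)\propto\exp(sz)\nu(z)$ for a fixed non-Gaussian $\nu$. The parameter is $s$.*
- *(G) $k(\cdot|c)=\mathcal N(\sigma^2(w(c)+a),\sigma^2)$. The parameters are $a$ and $\sigma>0$.*
- *(Γ) For a fixed $\beta\ne0$, the law of $\exp(\beta E)$ given $c$ is gamma with shape $\alpha$ and rate $a+w(c)$, where $\inf w=0$. The parameters are $\alpha>0$ and $a\ge0$.*

**Proof** Fix a member $(g,\nu)$ and let $(\tilde g,\tilde\nu)$ be another. Put $\psi:=(\log\nu)''$, $\tilde\psi:=(\log\tilde\nu)''$ and $\delta:=g-\tilde g$. Neither $\psi$ nor $\tilde\psi$ vanishes identically, since the densities are integrable. Differentiating $\log\Omega$ in $e$ and $c$ gives

$$\psi(z)\nabla g(c)=\tilde\psi(z+\delta(c))\nabla\tilde g(c)\qquad\text{for all } z,c. \tag{9}$$

In particular, $\nabla g$ and $\nabla\tilde g$ vanish at the same points.

If $\delta$ is constant, we absorb it into $\tilde\nu$. Then (9) gives $\tilde\psi=\psi$, so $\tilde\nu$ is an exponential tilt of $\nu$.

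Otherwise, $\nabla\delta\neq0$ at some point. Near this point both gradients in (9) are nonzero, and $\delta$ takes all values in an interval. The corresponding translates of $\tilde\psi$ are all nonzero multiples of $\psi$. Thus $\psi(z+u)=\gamma(u)\psi(z)$ for small $u$, and by iteration for all $u$. The function $\gamma$ is continuous and multiplicative, so $\psi(z)=A\exp(\beta z)$.

If $\psi$ is not of this exponential form, we therefore have (T). If it is, then in both cases $\tilde\psi(z)=\tilde A\exp(\beta z)$, and (9) becomes

$$A\exp(-\beta g)\nabla g=\tilde A\exp(-\beta\tilde g)\nabla\tilde g.$$

For $\beta=0$ the noise is Gaussian, and $g/\sigma^2$ is determined up to an additive constant. This is (G).

For $\beta\ne0$ we get $\nu(z)\propto\exp(\alpha\beta z-\lambda\exp(\beta z))$ with $\lambda=-A/\beta^2$. Integrability forces $\alpha,\lambda>0$. Then $\exp(\beta E)$ is conditionally gamma with rate $\lambda\exp(-\beta g(c))$, and this rate is determined up to an additive constant. This is (Γ). ■

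In the three cases, let $\mathcal V$ be the space of functions of $e$ spanned by

$$\{e\},\qquad\{e,e^2\},\qquad\{e,\exp(\beta e)-1\},$$

respectively. For any two members of $\mathcal K$, the function $[r]$ from (8) lies in $\mathcal V$. The function $\bar r$ is proportional to

$$\exp((\tilde s-s)w),\qquad \exp\big(\tfrac12\tilde\sigma^2(w+\tilde a)^2-\tfrac12\sigma^2(w+a)^2\big),\qquad\frac{(a+w)^\alpha}{(\tilde a+w)^{\tilde\alpha}},$$

respectively. The range of $w$ is a nondegenerate interval, so $\bar r$ is constant only if $\tilde k=k$.

**Lemma 7 (two mechanisms with the same cause)** *Fix $p_C$ and two distinct members $k,\tilde k$ of $\mathcal K$, with effect densities $p,\tilde p$. Then $\tilde p\ne p$, and $\tilde p$ is not proportional to $rp$.*

**Proof** The first claim is the familiar uniqueness of a distribution with given marginals and odds ratio (see Csiszár, 1975). The joint densities are $j:=p_Ck$ and $\tilde j=jr/\bar r$. If $\tilde p=p$, both marginals agree, and so

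$$\iint\big(\arctan r(e)-\arctan\bar r(c)\big)(\tilde j-j)\,dc\,de=0.$$

The integrand is nonnegative and vanishes only where $r(e)=\bar r(c)$. Hence $\tilde k=k$, a contradiction.

For the second claim, take expectations under $j$. By (8), $\tilde p(e)=r(e)p(e)\,\mathbf E[1/\bar r(C)\mid E=e]$. If $\tilde p=\gamma rp$, then $\mathbf E[1/\bar r(C)]=\gamma$, while normalization gives $\gamma\,\mathbf E\,\bar r(C)=1$. Equality in Jensen's inequality makes $\bar r$ constant, again a contradiction. ■

## Appendix B. Uncountable Families of Mechanisms

**Lemma 8 (exponential tilts of the noise)** *Let $W$ be a nonconstant random variable and $\nu$ a positive density. Suppose that, for uncountably many $s$, the convolution $P_W*\nu_s$ is an exponential tilt $Q_{t(s)}$ of one distribution $Q$. Then $\nu$ is Gaussian.*

**Proof** Let $\mathcal S$ be the set of these $s$. Exponential tilts increase strictly in the stochastic order, so $t$ is strictly increasing on $\mathcal S$. Since $\mathcal S$ is uncountable, some $s_0\in\mathcal S$ is a limit of points of $\mathcal S$ from both sides. The cumulant generating functions $K_\nu$ and $K_Q$ are then finite and analytic on open intervals containing $s$ and $t(s)$, respectively, for all $s\in\mathcal S$ near $s_0$. For these $s$ and small $u$,

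$$K_W(u)+K_\nu(s+u)-K_\nu(s)=K_Q(t(s)+u)-K_Q(t(s)). \tag{10}$$

In particular, $K_W$ is finite near zero.

Differentiating at $u=0$ gives $K_Q'(t(s))=\mathbf EW+K_\nu'(s)$. As $K_Q''>0$, this extends $t$ to an analytic function near $s_0$. By the identity theorem, (10) holds on a full neighbourhood of $(s_0,0)$. Further differentiation yields

$$K_\nu''(s+u)=t'(s)K_Q''(t(s)+u),\qquad \operatorname{Var}W+K_\nu''(s)=K_Q''(t(s)).$$

Hence $0<t'<1$. Writing $\chi:=(\log K'')'$, the first identity gives $\chi_\nu(s+u)=\chi_Q(t(s)+u)$. Applying $\partial_s-\partial_u$ shows that $(t'-1)\chi_Q'=0$. So $\chi_Q$ and $\chi_\nu$ are locally equal to the same constant.

If this constant were nonzero, $Q_{t(s_0)}$ would have the cumulant generating function of an affine image of a Poisson variable. This is impossible, since it has a density. Thus $K_\nu''$ is constant near $s_0$, and $\nu$ is Gaussian. ■

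**Lemma 9 (uncountable families are Gaussian)** *Fix $p_C$. Suppose that uncountably many members of $\mathcal K$ have effect densities $p$ with $[p]$ in the same coset of $\mathcal V$. Then these densities are Gaussian.*

**Proof** Let $W:=w(C)$, whose support is a nondegenerate interval. Case (T) is excluded by Lemma 8.

*Case (Γ).* The density of $\exp(\beta E)$ at $x>0$ is proportional to $x^{\alpha-1}\exp(-ax)H_{\alpha,a}(x)$, where

$$H_{\alpha,a}(x):=\mathbf E\big[(a+W)^\alpha\exp(-xW)\big].$$

For two of the given mechanisms, the hypothesis says that $H_{\alpha,a}/H_{\tilde\alpha,\tilde a}$ is proportional to $x^u\exp(vx)$ for some $u,v$. The support of $W$ has left endpoint $0$, so $x^{-1}\log H_{\alpha,a}(x)\to0$ as $x\to\infty$. Hence $v=0$.

If $a,\tilde a>0$, the ratio tends to $a^\alpha/\tilde a^{\tilde\alpha}$, because the weight $\exp(-xW)$ concentrates near $W=0$. Then also $u=0$. Uniqueness of Laplace transforms makes $(a+W)^\alpha/(\tilde a+W)^{\tilde\alpha}$ constant, so the two mechanisms coincide.

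Thus all but at most one of the mechanisms have $a=0$. These share the function $g=-\beta^{-1}\log w$. Their noise densities are proportional to $\exp(\alpha\beta z-\exp(\beta z))$, and so are tilts of one non-Gaussian density. Since $v=0$, their effect densities are tilts of one another. This contradicts Lemma 8.

*Case (G).* Put $\eta:=(\sigma^2a,\sigma^2/2)$. Up to the exponential of a quadratic polynomial, the effect density is

$$H(e,\eta):=\mathbf E\exp\big((e-\eta_1)W-\eta_2W^2\big).$$

For any two of the given parameters, $\log H(\cdot,\eta')-\log H(\cdot,\eta)$ is a polynomial of degree at most two. It therefore suffices to show that $\log H(\cdot,\eta)$ is such a polynomial for one of them.

Choose a parameter $\eta$ in the given set that is a limit of others, and put $A:=H(\cdot,\eta)$. Along a subsequence, the directions of approach converge to a unit vector $(v_1,v_2)$. Passing to the limit in the difference quotients shows that

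$$(v_1A'+v_2A'')/A$$

is a polynomial of degree at most two. If $v_2=0$, then $(\log A)'$ is such a polynomial. It is also increasing, hence affine, and we are done.

If $v_2\ne0$, put $A_1(e):=\exp(v_1e/(2v_2))A(e)$. Then $A_1''=qA_1$ for a polynomial $q$ of degree at most two. Moreover $A_1(e)=\int\exp(ez)\,\mu(dz)$, where $\mu$ is a positive measure with all exponential moments whose support is a nondegenerate interval. In particular, $A_1$ is entire and $q>0$ on $\mathbb R$.

A constant $q$ would give $z^2\mu=q\mu$, confining $\mu$ to two points. Hence $q(e)=\gamma(e-e_0)^2+\lambda$ with $\gamma>0$. The function $h(y):=A_1(e_0+iy)$ is bounded on $\mathbb R$ and satisfies

$$-h''+\gamma y^2h=\lambda h.$$

For large $|y|$ we have $(|h|^2)''\ge|h|^2$. Boundedness and the maximum principle then give exponential decay. So $h$ is a square-integrable eigenfunction of the harmonic oscillator, that is, a multiple of a rescaled Hermite function.

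By Fourier inversion, $\exp(e_0z)\mu(dz)$ has a density that is a multiple of a rescaled Hermite function of the same order. Only the Hermite function of order zero has constant sign. Thus $\mu$ is a multiple of a Gaussian measure, and $\log A$ is quadratic. ■

## Appendix C. Proof of Lemma 2

Assume that $p_C\perp k$ and $p_E\perp\ell$, and that $p_E$ is not almost surely equal to a fixed density. By (7), $\Omega$ is a function of $k$ and also a function of $\ell$. Conditioning on $\Omega$ therefore preserves both independence relations and the law of $p_E$. We may thus assume that $k$ lies in one class $\mathcal K$.

Define the random continuous functions

$$\xi:=[k(\cdot|c_0)],\qquad\tau:=[p_E],\qquad\zeta:=[\ell(c_0|\cdot)].$$

Bayes' rule gives $\xi=\tau+\zeta$, and the two summands are independent. Within $\mathcal K$, the function $\xi$ determines $k$.

*Step 1: the law of $\zeta$ is not a point mass.* Suppose it were. Since the law of $\tau$ is not a point mass, neither is that of $\xi$. By independence of $p_C$ and $k$ and Fubini's theorem, there would be one $p_C$ and two distinct mechanisms with $\tilde\tau-\tau=\tilde\xi-\xi=[r]$. This means $\tilde p\propto rp$, which Lemma 7 excludes.

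*Step 2: the law of $k$ has no atoms.* For a random element $Z$, let $\omega(Z):=\sum_z\Pr(Z=z)^2$. This is the probability that two independent copies of $Z$ coincide.

Given $p_C$, the law of $\xi$ is unchanged, and $\tau$ is an injective function of $\xi$ by Lemma 7. Jensen's inequality gives

$$\omega(\tau)\le\mathbf E\sum_z\Pr(\tau=z\mid p_C)^2=\omega(\xi). \tag{11}$$

On the other hand, put $\pi(z):=\Pr(\tau=z)$ and let $\zeta'$ be an independent copy of $\zeta$. Then

$$\omega(\xi)=\mathbf E\sum_z\pi(z)\,\pi(z+\zeta-\zeta'). \tag{12}$$

Suppose that $\omega(\tau)>0$. By the Cauchy–Schwarz inequality, the inner sum in (12) is at most $\omega(\tau)$. The inequality is strict when $\zeta\ne\zeta'$, because a nonzero summable function on a real vector space is not invariant under a nonzero translation. Step 1 then gives $\omega(\xi)<\omega(\tau)$, contradicting (11). Hence $\pi\equiv0$, and (12) gives $\omega(\xi)=0$.

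*Step 3: conclusion.* All values of $\xi$ lie in one coset of $\mathcal V$. Since $\tau=\xi-\zeta$ is independent of $\zeta$, fixing a typical value of $\zeta$ shows that $\tau$ lies almost surely in a fixed coset of $\mathcal V$.

For almost every $p_C$, the mechanisms that put $\tau$ in this coset therefore form a set of probability one. By Step 2, this set is uncountable. Lemma 9 shows that the resulting effect densities are Gaussian. ■
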